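# Global Convergence of MAML: A Short Proof from One Hessian–Gradient Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wang, Sun and Li showed that model-agnostic meta-learning (MAML) drives the training loss of a sufficiently wide deep network to zero at a linear rate. We give a short, elementary proof of their theorem, including its bounds on parameter movement and kernel drift. The proof rests on one estimate: at width $l$, in suitably scaled coordinates, a Hessian of the network applied to a gradient of the network has norm $O(l^{-1/2})$. We derive this from the fourth moment of a Gaussian. The theorem then follows by multiplying out the chain rule for the inner loop. No result on the training of wide networks is assumed.

## 1. Introduction

MAML [3] learns an initialization from which a few gradient steps suffice to fit a new task. Its objective is evaluated after those steps, so its gradient involves second derivatives of the network. For this reason, convergence theorems for supervised learning do not apply to it directly.

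Wang, Wang, Sun and Li [1] established global convergence of MAML for wide networks of any depth. Their argument has five lemmas and centers on a Lipschitz bound for the Jacobian of the adapted output. It replaces the inner loop by the closed-form solution of a linearized gradient flow, and differentiates the inverse kernel and matrix exponential in that solution. It then uses a singular value decomposition and perturbation theory for matrix exponentials. It also imports the Jacobian and linearization estimates of [8] and the Hessian asymptotics of [9]. This leads us to ask:

*Can the convergence of MAML be read directly from the chain rule?*

It can. The outer loop sees the Jacobian $J$ only through products $J(\theta)J(\theta')^\top$. When such a product is multiplied out, each term either consists of inner products of network gradients or contains a network Hessian next to a network gradient. One estimate shows that terms of the first kind are nearly constant and terms of the second kind are negligible.

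This paper contributes the following.

- **A short proof of the full theorem.** We obtain all three conclusions of [1], with the same contraction factor and the same $l^{-1/2}$ rates. We quote only the norm of a Gaussian matrix and the existence of the neural tangent kernel at initialization.
- **An exact treatment of the inner loop.** We analyze the discrete steps that the algorithm performs. No continuous-time approximation is made, and the scaled inner learning rate need not be small.

## 2. Related Works

**Meta-Learning Optimization.** The theorem and the Meta Neural Tangent Kernel (MetaNTK) are due to [1] and its precursor [2]. To our knowledge, theirs is the only earlier proof. For general non-convex losses, [4, 5] prove convergence to stationary points, and [6] studies the optimality of such points for two-layer networks. The product formula for the multi-step meta-gradient, which we use, is standard [5].

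**Neural Tangent Kernels.** The neural tangent kernel (NTK) was introduced in [7]. Our final induction is that of Lee et al. [8], which [1] also follows. We supply it with a kernel estimate in place of a Lipschitz estimate.

**Hessians of Wide Networks.** Three works are close to our main lemma. Jacot, Gabriel and Hongler [9] show, in a sequential limit, that the two parts of the loss Hessian become orthogonal. Our lemma is a quantitative relative of that statement. Liu, Zhu and Belkin [10] control the Hessian through $\ell_\infty$ norms of backpropagated vectors, obtaining $O(l^{-1/2})$ up to logarithms. Huang and Yau [11] organize derivatives of the NTK as words in weight matrices and diagonal matrices. We borrow both of these ideas. We use $\ell_4$ norms and only words that start from the readout layer. The familiar device of conditioning on the hidden layers then reduces the probability to one moment calculation, and no logarithm appears.

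## 3. Preliminaries

**Few-Shot Learning.** There are $N$ training tasks. Task $i$ has $n$ query inputs $X_i$ with labels $Y_i\in\mathbb R^{nk}$, and $m$ support inputs $X_i'$ with labels $Y_i'\in\mathbb R^{mk}$. Write $\mathcal Y=(Y_i)_{i=1}^N$. The data stay fixed as the width grows.

**Neural Net Setup.** The model $f_\theta:\mathbb R^d\to\mathbb R^k$ is fully connected, with $L$ hidden layers of width $l$ and Gaussian initialization $\theta_0$. All weights and biases are trained. Appendix A gives the details.

**MAML.** For task $i$, start at $\theta$ and take $\tau$ gradient steps of size $\lambda\ge0$ on the support loss $\frac12\|f_\theta(X_i')-Y_i'\|^2$. Call the result $\theta_i'$. The meta-output and the training loss are

$$F(\theta)=\big(f_{\theta_i'}(X_i)\big)_{i=1}^N,\qquad \mathcal L(\theta)=\tfrac12\|F(\theta)-\mathcal Y\|^2 .$$

The outer loop is $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)$, with all second-order terms retained.

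## 4. Theoretical Results

**Notation.** Let $J(\theta)$ be the Jacobian of $F$, and put $\hat\Phi_t=\frac1lJ(\theta_t)J(\theta_t)^\top$. An unmarked norm is Euclidean for vectors and the operator norm for matrices. The extreme eigenvalues of the matrix $\Phi$ below are $\sigma_{\min}$ and $\sigma_{\max}$.

### 4.1 Global Convergence of MAML

**Theorem 1 (Global Convergence).** *Fix $\tau$ and $\alpha\ge0$, and let $\lambda=\alpha/l$. As $l\to\infty$, $\hat\Phi_0$ converges in probability to a deterministic matrix $\Phi$. Suppose, as in [1], that $\Phi$ has full rank. Let $\delta>0$ and $0<\eta_0\le 2/(\sigma_{\max}+\sigma_{\min})$, and set $\eta=\eta_0/l$. There are $R_0>0$, $K>1$ and $l^*$ such that, for each $l\ge l^*$, with probability at least $1-\delta$, all $t\ge0$ satisfy*

$$\mathcal L(\theta_t)\le\Big(1-\frac{\eta_0\sigma_{\min}}3\Big)^{2t}\frac{R_0^2}{2},\tag{1}$$

$$\sum_{j=1}^t\|\theta_j-\theta_{j-1}\|\le\frac{3KR_0}{\sigma_{\min}}\,l^{-1/2},\tag{2}$$

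$$\|\hat\Phi_t-\hat\Phi_0\|_F\le\frac{6K^3R_0}{\sigma_{\min}}\,l^{-1/2}.\tag{3}$$

**Remarks.** These are the conclusions of Theorem 1 of [1] in the full form given in its Appendix B. The abbreviated form in its main text writes $\eta<\eta_0/l$. The contraction factor must depend on the step actually taken, as one sees by letting $\eta\to0$, so we follow the full form.

Theorem 2 below makes the constants uniform over inner loops. In particular, it covers a whole range $\lambda<\lambda_0/l$ at once, and it covers the continuous-time expression for $\Phi$ used in [1].

**Main Proof Ideas.** Rescale the parameters so that both learning rates are of order one. Lemma 1 says that any network Hessian times any network gradient is $O(l^{-1/2})$, even when they are evaluated at different points near initialization. Indeed, this product is controlled by coordinatewise products of two vectors. Each vector is close to a bounded linear image of the Gaussian readout, and so has $\ell_4$ norm $O(l^{-1/4})$. Lemma 2 expands the chain rule and concludes that $\frac1lJ(\theta)J(\theta')^\top$ is nearly constant. Each outer step therefore acts on the residual almost as $I-\eta_0\Phi$.

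**Challenges.** The exact Jacobian $J$ already contains network Hessians, so a Lipschitz bound for it would require control of how those Hessians vary. Working with the two-point product avoids this, since every term containing a Hessian is bounded once and never differentiated. A second difficulty is that (3) allows no logarithmic loss. This is why we bound the Hessian along gradients rather than in all directions.

## Conclusion

Global convergence of over-parameterized MAML follows from one Hessian–gradient bound. The same bound stabilizes the NTK and removes the second-order terms of the meta-gradient. What remains is the kernel of MAML for a linear model.

## References

[1] H. Wang, Y. Wang, R. Sun, B. Li. Global convergence of MAML and theory-inspired neural architecture search for few-shot learning. CVPR, 2022. arXiv:2203.09137.

[2] H. Wang, R. Sun, B. Li. Global convergence and generalization bound of gradient-based meta-learning with deep neural nets. arXiv:2006.14606.

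[3] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.

[4] A. Fallah, A. Mokhtari, A. Ozdaglar. On the convergence theory of gradient-based model-agnostic meta-learning algorithms. arXiv:1908.10400.

[5] K. Ji, J. Yang, Y. Liang. Theoretical convergence of multi-step model-agnostic meta-learning. arXiv:2002.07836.

[6] L. Wang, Q. Cai, Z. Yang, Z. Wang. On the global optimality of model-agnostic meta-learning. ICML, 2020.

[7] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[8] J. Lee, L. Xiao, S. Schoenholz, Y. Bahri, R. Novak, J. Sohl-Dickstein, J. Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019.

[9] A. Jacot, F. Gabriel, C. Hongler. The asymptotic spectrum of the Hessian of DNN throughout training. ICLR, 2020.

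[10] C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS, 2020.

[11] J. Huang, H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. arXiv:1909.08156.

[12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[13] G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548.

[14] B. Pearlmutter. Fast exact multiplication by the Hessian. *Neural Computation* 6, 1994.

## Overview of the Appendix

- Appendix A specifies the network and states the two facts we quote.
- Appendix B states two lemmas and the uniform theorem, and then proves them in that order.

## A. Neural Network Setup

We use the standard parameterization, as in [1]. For an input $z^0=x$, set

$$h^i=W^iz^{i-1}+b^i\quad(1\le i\le L+1),\qquad z^i=\phi(h^i)\quad(1\le i\le L),\qquad f_\theta(x)=h^{L+1}.$$

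At initialization all entries are independent centered Gaussians. Their variance is $\sigma_w^2/d$ in $W^1$, $\sigma_w^2/l$ in the other weight matrices, and $\sigma_b^2$ in the biases.

The activation $\phi$ is twice differentiable, with $\phi'$ and $\phi''$ bounded. This condition is implicit in [1], which differentiates the network twice and invokes the Jacobian lemma of [8], where $\phi'$ is bounded and Lipschitz. We do not need the inputs to be normalized or distinct.

**Rescaling.** Write $\theta=\theta_0+u/\sqrt l$ and $\mathcal B_r=\{u:\|u\|\le r\}$. *From now on, all derivatives are taken with respect to $u$.* In these coordinates the inner and outer step sizes are $\alpha=l\lambda$ and $\eta_0=l\eta$. The residual $g(u)=F(\theta)-\mathcal Y$ has Jacobian $\mathcal J(u)=J(\theta)/\sqrt l$.

An index $p=(x,c)$ specifies a query or support input $x$ and an output coordinate $c$. The corresponding scalar output is $f_p(u)$, and its label is $y_p$. Define the two-point kernels

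$$\hat\Theta_{pq}(u,u')=\langle\nabla f_p(u),\nabla f_q(u')\rangle,\qquad \hat\Phi(u,u')=\mathcal J(u)\mathcal J(u')^\top,$$

and put $\hat\Theta_0=\hat\Theta(0,0)$.

**Backpropagation.** Let $D^i=\operatorname{diag}\phi'(h^i)$ and $\bar z^i=(z^i,1)/\sqrt l$. For $p=(x,c)$, set $\beta^{L+1}=e_c$ and

$$a^i=(W^{i+1})^\top\beta^{i+1},\qquad \beta^i=D^ia^i\qquad(1\le i\le L).$$

We attach the subscript $p$ when needed. The block of the gradient belonging to $[W^i\ b^i]$ is

$$(\nabla f_p)^i=\beta^i(\bar z^{i-1})^\top\qquad(1\le i\le L+1).\tag{4}$$

**Fact 1** ([12, Theorem 5.32]). An $a\times b$ matrix with independent standard Gaussian entries has expected operator norm at most $\sqrt a+\sqrt b$.

**Fact 2** (NTK at initialization; [7], and [13] for widths growing together). At $u=0$, the inner products $\langle\beta_p^i,\beta_q^i\rangle$ and $\langle\bar z_p^i,\bar z_q^i\rangle$ converge in probability to constants as $l\to\infty$. Hence, by (4), $\hat\Theta_0$ converges in probability to a deterministic positive semidefinite matrix $\Theta$.

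Fact 2 serves only to show that the limiting kernel exists and to identify it.

## B. Proof of Global Convergence

Fix $\delta>0$ and $T\ge0$, and consider inner loops with $\alpha\tau\le T$. Constants $C$ may change from line to line. They depend only on the data, $L$, $\phi$, $\sigma_w$, $\sigma_b$, $\delta$ and $T$. Constants $C_r$ may also depend on a radius $r$.

**Lemma 1 (Hessian–Gradient Bound).** *For each $l$ there is an event $\mathcal E$ of probability at least $1-\delta/2$ on which the following hold for all $p,q$.*

*(a) If $\|u\|\le\sqrt l$, then $|f_p(u)|\le C(1+\|u\|)$, $\|\nabla f_p(u)\|\le C$ and $\|\nabla^2f_p(u)\|\le C$.*

*(b) If $r\le\sqrt l$ and $u,u'\in\mathcal B_r$, then*

$$\|\nabla^2f_p(u)\,\nabla f_q(u')\|\le C_r\,l^{-1/2}.$$

Next we define the MetaNTK of a linear model. Given a positive semidefinite matrix $S=(S_{pq})$, write $S=GG^\top$. Let $A_i$ and $B_i$ consist of the rows of $G$ for the query and support data of task $i$. Define the block matrix

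$$[\Phi_{\alpha,\tau}(S)]_{ij}=A_i(I-\alpha B_i^\top B_i)^\tau(I-\alpha B_j^\top B_j)^\tau A_j^\top.\tag{5}$$

After expansion, only inner products of rows of $G$ occur. Thus (5) is a polynomial in the blocks of $S$ and does not depend on the choice of $G$.

**Lemma 2 (Kernel Stability).** *Fix $r$, and let $l$ be sufficiently large. On $\mathcal E$, whenever $\alpha\tau\le T$, we have $\|g(0)\|\le C$ and*

$$\|\hat\Phi(u,u')-\Phi_{\alpha,\tau}(\hat\Theta_0)\|\le C_r\,l^{-1/2}\qquad(u,u'\in\mathcal B_r),\tag{6}$$

$$\|\Phi_{\alpha,\tau}(\hat\Theta_0)-\Phi_{\alpha,\tau}(\Theta)\|\le C\|\hat\Theta_0-\Theta\|.\tag{7}$$

**Theorem 2 (Global Convergence, Uniform Version).** *Let $\Phi$ be a fixed positive definite matrix, and let $\eta=\eta_0/l$ with $0<\eta_0\le2/(\sigma_{\max}+\sigma_{\min})$. There are $R_0>0$, $K>1$ and $l^*$ such that, for each $l\ge l^*$, with probability at least $1-\delta$, the bounds (1)–(3) hold for all $t$ and all inner loops satisfying*

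$$l\lambda\tau\le T,\qquad \|\Phi_{l\lambda,\tau}(\Theta)-\Phi\|\le\sigma_{\min}/3.\tag{8}$$

### B.1 Proof of Lemma 1

A *chain* is a vector $\gamma=M_s\cdots M_1w\in\mathbb R^l$ with $0\le s\le4L$. Here $w^\top$ is a row of $W^{L+1}$. Each $M_j$ is either $W^i$ or $(W^i)^\top$ with $2\le i\le L$, or a matrix $D^i$ at one of the training inputs. Every factor, including $w$, may be evaluated at its own parameter point.

Write $\gamma^\circ$ for the same chain with every factor evaluated at $u=0$. The number of these initial chains does not depend on $l$.

**Step I. The event.** By Fact 1 and Markov's inequality, with probability at least $1-\delta/4$ the initial hidden layers satisfy

$$\|W^1\|,\|b^1\|,\dots,\|b^L\|\le C\sqrt l,\qquad \|W^2\|,\dots,\|W^L\|\le C.$$

These bounds persist for $\|u\|\le\sqrt l$, because each matrix and bias moves by at most $1$. Since $\phi$ is Lipschitz, we also have $\|\bar z^i\|\le C$ and $\|D^i\|\le C$ there.

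Condition on such hidden layers. An initial chain has the form $Mw$, where $M$ is now a fixed matrix with $\|M\|\le C$, and $w\sim\mathcal N(0,\sigma_w^2I/l)$. Each of its $l$ coordinates is a centered Gaussian of variance at most $C/l$. Therefore

$$\mathbb E\|\gamma^\circ\|_4^4\le C/l.$$

Also $\mathbb E f_p(0)^2=\sigma_w^2\|z^L\|^2/l+\sigma_b^2\le C$. By Markov's inequality, with conditional probability at least $1-\delta/4$,

$$\|\gamma^\circ\|_4\le Cl^{-1/4}\ \text{ for all chains},\qquad |f_p(0)|\le C\ \text{ for all }p.\tag{9}$$

This defines $\mathcal E$. On it, $\|\gamma^\circ\|\le l^{1/4}\|\gamma^\circ\|_4\le C$. Taking $s=0$ shows that $\|W^{L+1}\|\le C$, and this bound also persists for $\|u\|\le\sqrt l$.

**Step II. Derivatives.** Let $\|u\|\le\sqrt l$. The vectors $a^i$ and $\beta^i$ have norm at most $C$. Thus (4) gives $\|\nabla f_p\|\le C$, and then $|f_p(u)|\le C(1+\|u\|)$.

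As in [14], we differentiate the forward and backward passes in a fixed direction $v$, whose layer blocks are $v^i$. Denote this derivative by a dot. The forward pass gives

$$\dot h^1=v^1\bar z^0,\qquad \dot h^i=v^i\bar z^{i-1}+W^iD^{i-1}\dot h^{i-1}.\tag{10}$$

Hence $\|\dot h^i\|\le C\|v\|$, so $h^i$ is $C$-Lipschitz in $u$. Both $\dot{\bar z}^i$ and $\dot W^i$ have norm at most $Cl^{-1/2}\|v\|$. The backward pass gives $\dot\beta^{L+1}=0$ and

$$\dot\beta^i=\phi''(h^i)\odot a^i\odot\dot h^i+D^i(\dot W^{i+1})^\top\beta^{i+1}+D^i(W^{i+1})^\top\dot\beta^{i+1},$$

where $\odot$ is the coordinatewise product. By (4), the blocks of $\nabla^2f_p\,v$ are $\dot\beta^i(\bar z^{i-1})^\top+\beta^i(\dot{\bar z}^{i-1})^\top$. Unrolling the recursion and using the Cauchy–Schwarz bound $\|a\odot b\|\le\|a\|_4\|b\|_4$, we obtain

$$\|\nabla^2f_p(u)\,v\|\le Cl^{-1/2}\|v\|+C\sum_{i=1}^L\|a^i\|_4\,\|\dot h^i\|_4.\tag{11}$$

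Since $\|\cdot\|_4\le\|\cdot\|$, this completes (a).

**Step III. Chains near initialization.** Suppose all factors of a chain $\gamma$ are evaluated in $\mathcal B_r$. We show by induction on its length that $\|\gamma-\gamma^\circ\|\le C_rl^{-1/4}$.

For $\gamma=w$, the difference is at most $rl^{-1/2}$. When a factor $M$ with initial value $M^\circ$ is added,

$$M\gamma-M^\circ\gamma^\circ=M(\gamma-\gamma^\circ)+(M-M^\circ)\gamma^\circ.$$

The first term is bounded by the induction hypothesis. If $M$ is a weight matrix or its transpose, the second term has norm at most $Crl^{-1/2}$. If $M=D^i(u)$, its norm is at most

$$\|\phi''\|_\infty\,\|h^i(u)-h^i(0)\|\,\|\gamma^\circ\|_4\le Cr\,l^{-1/4}.$$

This closes the induction. Together with (9), it gives

$$\|\gamma\|_4\le C_r\,l^{-1/4}.\tag{12}$$

**Step IV. Gradient directions.** Take $v=\nabla f_q(u')$, so that $\|v\|\le C$. By (4),

$$v^i\bar z_p^{i-1}(u)=\big\langle\bar z_q^{i-1}(u'),\bar z_p^{i-1}(u)\big\rangle\,\beta_q^i(u').$$

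For $i\le L$, this is a bounded scalar times a chain of length less than $2L$. By (10), $\dot h^i$ is therefore a sum of $i$ bounded multiples of chains of length less than $4L$. The vector $a^i$ is itself a chain. So (12) bounds both $\ell_4$ norms in (11) by $C_rl^{-1/4}$, which proves (b). ∎

### B.2 Proof of Lemma 2

**Step I. The inner iterates stay bounded.** For task $i$, start at $\xi_0=u\in\mathcal B_r$. With sums running over the support indices of this task, the inner loop is

$$\xi_{s+1}=\xi_s-\alpha\sum_p\big(f_p(\xi_s)-y_p\big)\nabla f_p(\xi_s).$$

As long as $\|\xi_s\|\le\sqrt l$, Lemma 1(a) gives $1+\|\xi_{s+1}\|\le(1+C\alpha)(1+\|\xi_s\|)$. Hence all inner iterates lie in $\mathcal B_{\bar r}$, where $\bar r=e^{CT}(1+r)$, provided $l\ge\bar r^2$. For $u=0$ we get $\|\xi_\tau\|\le e^{CT}$, and so $\|g(0)\|\le C$.

Hessians are symmetric, so the gradients of $\hat\Theta_{pq}$ in its two arguments are exactly the products bounded in Lemma 1(b). Consequently

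$$\|\hat\Theta(\xi,\xi')-\hat\Theta_0\|\le C_r\,l^{-1/2}\qquad(\xi,\xi'\in\mathcal B_{\bar r}).\tag{13}$$

**Step II. Expand the chain rule.** Let $A_i(\xi)$ and $B_i(\xi)$ be the Jacobians of the network on $X_i$ and $X_i'$. Put $H_i=\sum_p(f_p-y_p)\nabla^2f_p$, again summing over the support indices. On $\mathcal B_{\bar r}$, all three have norm at most $C_r$. The derivative of one inner step is the symmetric matrix

$$P_i=I-\alpha B_i^\top B_i-\alpha H_i.$$

Let $\xi'_s$ be the inner iterates of task $j$ started at $u'$. The chain rule gives

$$[\hat\Phi(u,u')]_{ij}=A_i(\xi_\tau)\,P_i(\xi_{\tau-1})\cdots P_i(\xi_0)\;P_j(\xi'_0)\cdots P_j(\xi'_{\tau-1})\,A_j(\xi'_\tau)^\top.$$

Multiply out the $2\tau$ middle factors. For each $\nu$ there are $2^\nu\binom{2\tau}{\nu}$ terms of the form

$$(-\alpha)^\nu\,A\,Q_1\cdots Q_\nu\,A^\top,\qquad Q_1,\dots,Q_\nu\in\{B^\top B,\ H\},$$

where task indices and evaluation points are suppressed. There are two cases.

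- *Some $Q$ is an $H$.* The rightmost $H$ is followed immediately by $B^\top$ or $A^\top$, whose columns are network gradients. By Lemma 1(b), the term has norm at most $\alpha^\nu C_r^{\nu+1}l^{-1/2}$.
- *No $Q$ is an $H$.* The product regroups as $(AB^\top)(BB^\top)\cdots(BA^\top)$, or as $AA^\top$ when $\nu=0$. These are $\nu+1$ blocks of two-point kernels $\hat\Theta$. Replace them one at a time by the corresponding blocks of $\hat\Theta_0$. By (13), the term changes by at most $\alpha^\nu C_r^{\nu+1}l^{-1/2}$, where the factor $\nu+1\le2^\nu$ has been absorbed into the constant.

After these replacements, the terms of the second kind sum to exactly $[\Phi_{\alpha,\tau}(\hat\Theta_0)]_{ij}$, by (5). The total error is at most

$$\sum_{\nu=0}^{2\tau}\binom{2\tau}{\nu}(2\alpha)^\nu C_r^{\nu+1}l^{-1/2}=C_r(1+2\alpha C_r)^{2\tau}l^{-1/2}\le C_re^{4TC_r}\,l^{-1/2}.$$

The number of blocks is fixed, so this proves (6). Replacing the blocks of $\hat\Theta_0$ by those of $\Theta$ in the same way proves (7), since both matrices have norm at most $C$. ∎

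### B.3 Proof of Theorem 2

Let $R_0>0$ be the bound on $\|g(0)\|$ from Lemma 2, which does not depend on $r$. Set

$$K_0=\sqrt{2\sigma_{\max}},\qquad r=\frac{3K_0R_0}{\sigma_{\min}},\qquad \rho=1-\frac{\eta_0\sigma_{\min}}3.$$

By (6), (7) and Fact 2, for large $l$ there is an event of probability at least $1-\delta$, contained in $\mathcal E$, on which every inner loop obeying (8) satisfies

$$\|\hat\Phi(u,u')-\Phi\|\le\tfrac23\sigma_{\min}\qquad(u,u'\in\mathcal B_r).\tag{14}$$

Taking $u'=u$ gives $\|\mathcal J(u)\|\le K_0$ on $\mathcal B_r$. The condition on $\eta_0$ gives $\|I-\eta_0\Phi\|=1-\eta_0\sigma_{\min}$.

The outer loop is $u_{t+1}=u_t-\eta_0\mathcal J(u_t)^\top g_t$, where $u_0=0$ and $g_t=g(u_t)$. We prove by induction that $u_t\in\mathcal B_r$ and $\|g_t\|\le\rho^tR_0$. Both hold at $t=0$. If they hold up to time $t$, then

$$\sum_{j=0}^t\|u_{j+1}-u_j\|\le\frac{\eta_0K_0R_0}{1-\rho}=r.\tag{15}$$

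Thus the segment $u(s)=u_t+s(u_{t+1}-u_t)$, $0\le s\le1$, lies in $\mathcal B_r$. The function $s\mapsto g(u(s))+s\eta_0\Phi g_t$ has derivative $\eta_0\big(\Phi-\hat\Phi(u(s),u_t)\big)g_t$. The mean value inequality and (14) give

$$\|g_{t+1}\|\le\|(I-\eta_0\Phi)g_t\|+\tfrac23\eta_0\sigma_{\min}\|g_t\|\le\rho\|g_t\|.$$

This completes the induction and proves (1). Dividing (15) by $\sqrt l$ proves (2) for any $K\ge K_0$.

Finally, apply (6) at $(u_t,u_t)$ and at $(0,0)$. The matrices have fixed size, so $\|\hat\Phi_t-\hat\Phi_0\|_F\le C_rl^{-1/2}$. Choosing $K>\max(1,K_0)$ with $6K^3R_0/\sigma_{\min}\ge C_r$ proves (3). ∎

### B.4 Proof of Theorem 1

Take $T=\alpha\tau$. Since $\delta$ is arbitrary, (6), (7) and Fact 2 show that $\hat\Phi_0\to\Phi_{\alpha,\tau}(\Theta)$ in probability. With $\Phi$ equal to this limit, (8) holds trivially, and Theorem 2 applies. ∎

**Remark (Small inner rates).** In [1], the kernel is computed with the inner rate treated as infinitesimal. Theorem 2 covers both ways of taking this limit, whenever the limiting kernel has full rank.

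1. *Fixed number of steps.* Take $\Phi=\Phi_{0,\tau}(\Theta)$ and $T=\tau$. Since (5) is continuous in $\alpha$, there is $\lambda_0>0$ such that (8) holds for every $\lambda<\lambda_0/l$.

2. *Fixed adaptation time $T$.* Take $\tau=\lfloor T/\alpha\rfloor$. As $\alpha\to0$,

   $$(I-\alpha B^\top B)^\tau\longrightarrow e^{-TB^\top B}=I-B^\top\Big(\int_0^Te^{-sBB^\top}ds\Big)B.$$

   The integral equals $(BB^\top)^{-1}(I-e^{-TBB^\top})$ when $BB^\top$ is invertible. Substitution in (5) gives the four-term MetaNTK formula of [1]. With $\Phi$ equal to that kernel, there is again $\lambda_0>0$ such that (8) holds for every $0<\lambda<\lambda_0/l$.

In both cases, (1)–(3) hold throughout the stated range of $\lambda$ with a single choice of $R_0$, $K$ and $l^*$.
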